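\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{esint}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hom}{\mathrm{hom}}

\begin{document}

\title{On the homogenization of relaxed one-sided Lipschitz inclusions:
a logarithmic rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet problem for systems $-\dv\sigma=f\in L^2$,
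$\sigma\in a(x/\eps,\nabla u)$ on a bounded Lipschitz domain. The mapping $a$
is periodic in space, has convex compact images and linear growth, and $-a$ is
uniformly Lipschitz and relaxed one-sided Lipschitz in the gradient with a
negative constant. We prove that the solution set converges to that of an
effective inclusion, with rate $|\log\eps|^{-\gamma}$ in the Hausdorff distance
of $L^2\times H^{-1}$. A planar system shows that this rate is optimal up to the
value of $\gamma$. The proof rests on a universal bound for the number of
length scales needed in a microstructure. The same bound shows that periodic
composites with $k^d$ voxels per cell approximate the $G$-closure of any compact
set of coercive linear materials with error $O((\log k)^{-\gamma})$.
\end{abstract}

{\bf Key words:} relaxed one-sided Lipschitz property, elliptic inclusion,
nonconvex homogenization, convergence rate, $G$-closure.

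{\bf AMS(MOS) subject classifications:} 35B27, 35R70, 47H04, 49J45, 74Q20.

\section{Introduction}

The relaxed one-sided Lipschitz (ROSL) property is a stability condition for
multivalued mappings which, unlike monotonicity, allows large images at every
point. Donchev \cite{Donchev} proved surjectivity of such mappings when the
constant is negative. Rieger and Weth \cite{RW} localized the solutions of ROSL
inclusions in Hilbert spaces, studied the inverse mappings, and applied their
results to elliptic systems $-\Delta u\in f(x,u)$. Galerkin approximations of
entire solution sets were analyzed in \cite{BR} for elliptic and in \cite{BER}
for parabolic inclusions.

In these applications the multivalued term is of lower order. A compact
embedding then provides weak continuity, and the solution set is weakly closed.
If the uncertainty or the control acts on the material itself, the multivalued
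term is the principal part, and one is led to the system
\begin{equation}\label{problem}
-\dv\sigma=f,\qquad \sigma(x)\in a(x/\eps,\nabla u(x))\ \text{ a.e.},\qquad
u\in H^1_0(\Omega;\R^m),
\end{equation}
where $a$ is periodic in its first argument. Here neither weak continuity nor
monotonicity is available. Solutions may oscillate on every scale between $\eps$
and $1$, and these oscillations affect the macroscopic behavior.

For maximal monotone $a$, the homogenization of \eqref{problem} is covered by
\cite{CDD}, and algebraic rates are known for single-valued monotone problems,
see e.g.\ \cite{Pastukhova}. Without monotonicity the problem is closer to the
homogenization of nonconvex integrals, where the effective energy is a limit of
cell problems on cubes of side $k\to\infty$, see \cite{Muller87,BFL}. It is also
related to the relaxation of material data sets \cite{CMO} and to the
$G$-closure problem \cite{Milton,Raitums}. These theories are qualitative.
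Rates are known in special situations, for instance in elasticity with small
loads, where one cell suffices \cite{NS}, and for particular microstructures
such as the Tartar square \cite{RT}. We are not aware of any earlier rate that
holds without information on the optimal microstructure.

\medskip

In this paper we obtain such a rate. Let $\Omega$ be a bounded Lipschitz domain
and $f\in L^2$. Assume that $a$ has convex compact images, that $a(\cdot,0)$ is
bounded, and that $-a(y,\cdot)$ is Lipschitz and ROSL with a negative constant,
uniformly in $y$. We construct an effective mapping $a_\hom$ such that $-a_\hom$
is again Lipschitz and ROSL with a negative constant. Our main result, Theorem
\ref{thm:main}, states that the corresponding sets of solutions $(u,\sigma)$
satisfy
\[
d_H(\Sol_\eps,\Sol_\hom)\le C|\log\eps|^{-\gamma}\quad\text{in }L^2\times H^{-1}
\]
for some $\gamma>0$. The logarithm cannot be avoided. For a system of six
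equations on the unit square, in which $a$ is a strongly monotone function plus
a fixed convex set, the distance is at least $c|\log\eps|^{-40}$ along
$\eps=2^{-n}$. We do not determine the best exponent, and we prove no lower
bound for scalar equations.

Section \ref{sec:prelim} contains notation and elementary tools. In Section
\ref{sec:solv} we show that approximate solutions are close to exact ones, and
we construct $a_\hom$. Section \ref{sec:scales} contains the central estimate.
For a bounded Lipschitz integrand, an arbitrary periodic gradient field of
bounded energy can be replaced, with loss $O(\eta)$, by one whose length scales
span $O(\eta^{-12})$ octaves. The main result is proved in Section
\ref{sec:hom}. In Section \ref{sec:G} we deduce an a priori error bound for the
approximation of $G$-closures by voxel composites, and Section
\ref{sec:example} presents the example.

\section{Preliminaries}\label{sec:prelim}

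Throughout, $d\ge2$, $m\ge1$, $E:=\R^{m\times d}$ and $Y:=(0,1)^d$. We fix a
bounded Lipschitz domain $\Omega\subset\R^d$ and $f\in L^2(\Omega;\R^m)$. The
Hausdorff distance is denoted by $d_H$, and the Lipschitz property of
multivalued mappings refers to it. The parameter $\eta$ is always the reciprocal
of an integer greater than one.

\begin{definition}
A mapping $F:E\rightrightarrows E$ is $l$-ROSL if for all $\xi,\xi'\in E$ and
$v\in F(\xi)$ some $v'\in F(\xi')$ satisfies
$(v'-v)\cdot(\xi'-\xi)\le l|\xi'-\xi|^2$.
\end{definition}

We work in a class that does not require convex images, because it will turn out
to be stable under homogenization.

\begin{definition}
Let $\tau>0$, $\kappa\in[0,1)$ and $M\ge0$. A law with constants
$(\tau,\kappa,M)$ is a mapping $(x,\xi)\mapsto a(x,\xi)\subset E$ with nonempty
compact images, measurable in $x$, such that $|\sigma|\le M$ for all
$\sigma\in a(x,0)$ and
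\[
T(x,\xi):=\xi-\tau a(x,\xi)
\]
is $\kappa$-Lipschitz in $\xi\in E$. It is periodic if it is $\Z^d$-periodic in
$x$. We write $K(x)\subset E\times E$ for the graph of $a(x,\cdot)$ and
\[
\psi(x,z):=\min\{1,\dist(z,K(x))\}.
\]
\end{definition}

\begin{lemma}\label{lem:rosl}
Let $a:E\rightrightarrows E$ have nonempty compact images.
\begin{itemize}
\item[a)] If $a$ has convex images and is $L$-Lipschitz, and if $-a$ is $l$-ROSL
with $l<0$, then $I-\tau a$ is $\kappa$-Lipschitz for $\tau=|l|/L^2$ and
$\kappa=(1-l^2/L^2)^{1/2}$.
\item[b)] If $I-\tau a$ is $\kappa$-Lipschitz with $\tau>0$ and $\kappa<1$, then
$a$ is $\frac{1+\kappa}{\tau}$-Lipschitz and $-a$ is $\frac{\kappa-1}{\tau}$-ROSL.
\end{itemize}
\end{lemma}

\begin{proof}
a) For a unit vector $e\in E$ let $\mu(\xi):=\min_{\sigma\in a(\xi)}e\cdot\sigma$.
This function is $L$-Lipschitz, and the ROSL property gives
$\mu(\xi-te)\le\mu(\xi)-|l|t$ for $t>0$. Hence $|\nabla\mu|\le L$ and
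$e\cdot\nabla\mu\ge|l|$ a.e., so that
$|e-\tau\nabla\mu|^2\le1-2\tau|l|+\tau^2L^2=\kappa^2$. Thus the support function
$e\cdot\xi-\tau\mu(\xi)$ of the convex set $\xi-\tau a(\xi)$ is
$\kappa$-Lipschitz in $\xi$ for every $e$, which is the claim.

b) Given $\sigma\in a(\xi)$ and $\xi'$, there is $\sigma'\in a(\xi')$ with
$|\xi'-\xi-\tau(\sigma'-\sigma)|\le\kappa|\xi'-\xi|$. This element has both
required properties.
\end{proof}

We treat the Dirichlet problem and the cell problems together. Let $D$ be either
$\Omega$ or a cube $kY$, $k\in\N$, with opposite faces identified. The norm
$\|\cdot\|_p$ refers to the measure $dx/|D|$, and a bar denotes the mean over
$D$.

\begin{definition}
A field $z=(\xi,\sigma)\in L^2(D;E\times E)$ is compatible if
\begin{itemize}
\item[a)] $\xi=\nabla u$ with $u\in H_0^1(\Omega;\R^m)$ and $-\dv\sigma=f$, in
the case $D=\Omega$;
\item[b)] $\xi-\bar\xi$ is the gradient of a periodic function and
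$\dv\sigma=0$ on the torus, in the case $D=kY$.
\end{itemize}
It is a solution for the law $a$ if in addition $z(x)\in K(x)$ a.e.
\end{definition}

Unless stated otherwise, constants $C$ depend only on $d,m,\tau,\kappa,M$ and,
where $\Omega$ is involved, on $\Omega$ and $\|f\|_2$. They never depend on $k$,
$\eps$ or $\eta$.

Let $\Pi$ be the orthogonal projection of $L^2(D;E)$ onto the gradients of
$H^1_0$ functions or of periodic functions, respectively. With
$w:=\xi-\tau\sigma$, compatibility is equivalent to
\begin{equation}\label{compat}
\xi=\xi_*+\Pi w,
\end{equation}
where $\xi_*=\tau\nabla(-\Delta)^{-1}f$ on $\Omega$ and $\xi_*=\bar\xi$ on $kY$.
Solutions satisfy $|w|\le\kappa|\xi|+\tau M$, and therefore
\begin{equation}\label{energy}
\|w\|_2\le\frac{\kappa\|\xi_*\|_2+\tau M}{1-\kappa},\qquad
\|z\|_2\le C(1+\|\xi_*\|_2).
\end{equation}
The projection $\Pi$ is bounded on $L^p$ for $3/2\le p\le3$. On $\Omega$ this is
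\cite[Theorem 0.5]{JK}. On $kY$ it is the Calder\'on--Zygmund estimate, with a
norm independent of $k$. By the Riesz--Thorin theorem we can fix $q<2$ with
$q\ge\max\{\frac32,\frac{2d}{d+2}\}$ such that
\begin{equation}\label{q}
\kappa\|\Pi\|_{L^q\to L^q}<1\quad\text{in both cases, and we set}\quad
s:=\tfrac1q-\tfrac12>0.
\end{equation}

We also need potentials. For $U=(u,S)$ with $u=(u_\alpha)$ and
$S=(S_{\alpha ij})$ antisymmetric in $i,j$, let
\[
B\nabla U:=\Big(\nabla u,\ \big(\textstyle\sum_j\partial_jS_{\alpha ij}\big)_{\alpha,i}\Big).
\]
Here $B$ is a fixed linear map with $\|B\|\ge1$. Adding $B\nabla U$ with
$U\in H^1_0$ preserves compatibility. Conversely, a periodic compatible field
has the form
\begin{equation}\label{potential}
z=\bar z+B\nabla U,\qquad U\text{ periodic},\quad \bar U=0,\quad
|\omega||\hat U(\omega)|\le C|\hat z(\omega)|.
\end{equation}
Indeed, for each frequency $\omega\ne0$ one takes
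$\hat S_{\alpha ij}=(\hat\sigma_{\alpha i}\omega_j-\hat\sigma_{\alpha j}\omega_i)/(\mathrm i|\omega|^2)$.

The next lemma separates a compatible field into local averages and local
oscillations. Extend $z$ by zero outside $D$. For $r>0$, let $z_r$ be the field
of averages of $z$ over the cubes $r(Y+j)$, $j\in\Z^d$, and let $D_r$ be the
union of those cubes that lie in $D$. With $n:=\eta^{-10}$, we call $r$
\emph{good for $z$} if
\[
\|z_{r/n}-z_r\|_2\le\eta^5(1+\|z\|_2).
\]

\begin{lemma}\label{lem:coarse}
Let $z$ be compatible, and read $f=0$ in the periodic case.
\begin{itemize}
\item[a)] For every $r_0>0$, one of the numbers $r_0n^j$, $1\le j\le n$, is good
for $z$.
\item[b)] If $r$ is good for $z$, there is a function $U$ that vanishes outside
$D_r$, belongs to $H^1_0(Q)$ on each cube $Q$ of $D_r$, and satisfies
\begin{gather*}
\|\nabla U\|_2\le C(1+\|z\|_2),\\
\|1_{D_r}(z-z_r-B\nabla U)\|_1\le C\eta(1+\|z\|_2)+Cr\|f\|_2 .
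\end{gather*}
\end{itemize}
\end{lemma}

\begin{proof}
a) The $n$ differences $z_{r_0n^{j-1}}-z_{r_0n^j}$ are orthogonal in
$L^2(\R^d)$, so the sum of their squared norms is at most $\|z\|_2^2$.

b) We use a cut-off and a projection, as in \cite{FM}. Rescale a cube $Q$ to $Y$,
and let $\zeta=(\xi,\sigma)$ denote the rescaled field $z-z_r$. Then
$\curl\xi=0$ and $-\dv\sigma=\tilde f$ in $Y$, where $\tilde f$ is the rescaled
function $rf$. Let $\|\zeta\|_*$ be the norm of $\zeta$ in the dual of $H^1(Y)$.
Poincar\'e's inequality on the subcubes of side $1/n$ gives
\begin{equation}\label{weak}
\|\zeta\|_*\le\Big(\fint_Q|z_{r/n}-z_r|^2\Big)^{1/2}
+\frac Cn\Big(\fint_Q|z|^2\Big)^{1/2}.
\end{equation}
Take $\chi\in C_c^\infty(Y;[0,1])$ equal to one outside a boundary layer of
width $\eta^2$, with $|\nabla^i\chi|\le C\eta^{-2i}$ for $i=1,2$. Regard
$\chi\zeta$ as a periodic field. Let $B\nabla V$ be its orthogonal projection
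onto the compatible fields with mean zero, with $V$ as in \eqref{potential}. In
the norms of the unit torus,
\begin{align*}
\|\nabla V\|_2&\le C\|\zeta\|_2,\qquad
\|V\|_2\le C\|\chi\zeta\|_{H^{-1}}\le C\eta^{-2}\|\zeta\|_*,\\
\|\chi\zeta-B\nabla V\|_2&\le|\overline{\chi\zeta}|
+C\|\curl(\chi\xi)\|_{H^{-1}}+C\|\dv(\chi\sigma)\|_{H^{-1}}\\
&\le C\eta^{-4}\|\zeta\|_*+C\|\tilde f\|_2 .
\end{align*}
For $U:=\chi V$ we have
$\zeta-B\nabla U=(1-\chi^2)\zeta+\chi(\chi\zeta-B\nabla V)-B(V\otimes\nabla\chi)$.
Hence
\begin{align*}
\|\nabla U\|_2&\le C\|\zeta\|_2+C\eta^{-4}\|\zeta\|_*,\\
\|\zeta-B\nabla U\|_1&\le C\eta\|\zeta\|_2+C\eta^{-4}\|\zeta\|_*+C\|\tilde f\|_2 .
\end{align*}
Now scale back, insert \eqref{weak} and sum over the cubes.
\end{proof}

\section{A solvability theorem in divergence form}\label{sec:solv}

The following theorem plays the role that the localization theorem of \cite{RW}
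has for semilinear problems. Its proof combines Nadler's iteration \cite{Nadler}
with the perturbation argument of Meyers and Gr\"oger \cite{Groger}. The exponent
$q<2$ will allow us to ignore sets of small measure.

\begin{theorem}\label{thm:solv}
Let $a$ be a law on $D$ and let $z$ be compatible. Then there is a solution
$z'$, with the same mean gradient as $z$ in the periodic case, such that
\[
\|z'-z\|_q\le C\|\dist(z,K)\|_q .
\]
Moreover, every $z\in L^2(D;E\times E)$ and every measurable $D'\subset D$ satisfy
\begin{equation}\label{holder}
\|1_{D'}\dist(z,K)\|_q\le C(1+\|z\|_2)\,\|1_{D'}\psi(\cdot,z)\|_1^s .
\end{equation}
\end{theorem}

\begin{proof}
Put $w_0:=\xi-\tau\sigma$. Given $w_j$, set $\xi_j:=\xi_*+\Pi w_j$, and let
$w_{j+1}(x)$ be a point of $T(x,\xi_j(x))$ nearest to $w_j(x)$. It can be chosen
measurably, see \cite[Section 8.2]{AF}. We have $\xi_0=\xi$ by \eqref{compat},
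and pointwise
\[
|w_1-w_0|\le C\dist(z,K),\qquad
|w_{j+2}-w_{j+1}|\le\kappa|\Pi(w_{j+1}-w_j)| .
\]
By \eqref{q}, the sequence converges geometrically in $L^2$ and in $L^q$ to some
$w'$ with $\|w'-w_0\|_q\le C\|\dist(z,K)\|_q$. Set $\xi':=\xi_*+\Pi w'$ and
$\sigma':=(\xi'-w')/\tau$. Then $w'\in T(\cdot,\xi')$ a.e., and $(\xi',\sigma')$
is the desired solution. Estimate \eqref{holder} follows from
$\dist(z,K)\le C(1+|z|)\psi(\cdot,z)$, H\"older's inequality and $\psi\le1$.
\end{proof}

For a periodic law we define
\begin{align*}
a_k(\zeta)&:=\{\bar\sigma:\ (\xi,\sigma)\text{ is a solution on }kY\text{ with }\bar\xi=\zeta\},\\
a_\hom(\zeta)&:=\overline{\textstyle\bigcup_{k}a_k(\zeta)},
\end{align*}
and we denote the graph of $a_\hom$ by $K_\hom$.

\begin{proposition}\label{prop:law}
If $a$ is a periodic law with constants $(\tau,\kappa,M)$, then $a_\hom$ is a law
with constants $(\tau,\kappa,M/(1-\kappa))$. In particular, $-a_\hom$ is
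Lipschitz and ROSL with a negative constant.
\end{proposition}

\begin{proof}
The images are nonempty by Theorem \ref{thm:solv}. Their compactness and the
bound for $a_\hom(0)$ follow from \eqref{energy}. Let $(\xi_0,\sigma_0)$ be a
solution on $kY$, let $w_0:=\xi_0-\tau\sigma_0$, and let $\zeta\in E$. We must
show that
\begin{equation}\label{lip}
\dist(\bar w_0,\zeta-\tau a_k(\zeta))\le\kappa|\bar\xi_0-\zeta| .
\end{equation}
Fix $t>0$ with $\kappa':=\kappa+3t<1$. For $\rho\in(0,1)$ write
$\langle v\rangle:=(|v|^2+\rho^2)^{1/2}$, and consider
\[
I(\xi,w):=\kappa'\langle\bar\xi-\zeta\rangle+\langle\bar w-\bar w_0\rangle
+\tfrac1{2\rho}\|\xi-\bar\xi-\Pi w\|_2^2
\]
on the closed set $G$ of all $(\xi,w)\in L^2\times L^2$ with
$w\in T(\cdot,\xi)$ a.e. By Ekeland's principle, there is $(\xi,w)\in G$ that
minimizes $I+t\|\cdot-(\xi,w)\|_2$ on $G$ and satisfies
\begin{equation}\label{ekeland}
I(\xi,w)\le I(\xi_0,w_0)\le\kappa'|\bar\xi_0-\zeta|+2\rho .
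\end{equation}
The gradient of $I$ at this point is $(P_1,P_2)=(p_1+\lambda,\,p_2-\Pi\lambda)$.
Here $\lambda=(\xi-\bar\xi-\Pi w)/\rho$ has mean zero, and $p_1,p_2$ are constant,
with $p_1=\kappa'(\bar\xi-\zeta)/\langle\bar\xi-\zeta\rangle$ and $|p_2|\le1$.
We can change $\xi$ by $-hP_1$ and stay in $G$ by changing $w$ by at most
$\kappa h|P_1|$ pointwise. Letting $h\downarrow0$ gives
$\|P_1\|_2\le\kappa\|P_2\|_2+2t$. By orthogonality,
\[
|p_1|^2+\|\lambda\|_2^2\le(\kappa+2t)^2(1+\|\lambda\|_2^2),
\]
so $|p_1|\le\kappa+2t<\kappa'$. Hence $\bar\xi\to\zeta$ as $\rho\to0$. By
\eqref{ekeland}, the field $\xi':=\zeta+\Pi w$ then satisfies
$\|\xi'-\xi\|_2\to0$. Thus $(\xi',(\xi'-w)/\tau)$ is compatible and its distance
from $K$ tends to zero in $L^2$. Theorem \ref{thm:solv} and \eqref{ekeland} yield
\eqref{lip} with $\kappa'$ in place of $\kappa$. Let $t\to0$. The last statement
is Lemma \ref{lem:rosl}\,b).
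\end{proof}

\section{A bound for the number of scales}\label{sec:scales}

The result of this section concerns arbitrary gradient fields. Its point is that
$\delta$ depends neither on the integrand nor on the field $U$.

\begin{theorem}\label{thm:scales}
Let $\varphi:\R^{p\times d}\to[0,1]$ be $1$-Lipschitz, and let
$\delta:=\exp(-4\eta^{-12})$. For every $Y$-periodic
$U\in H^1_{\rm loc}(\R^d;\R^p)$ there is $V\in C_c^\infty(Y;\R^p)$ with
\[
\int_Y\big(\varphi(\nabla V)+\eta|\nabla V|^2+\delta|\nabla^2V|\big)
\le\int_Y\varphi(\nabla U)+C\eta\Big(1+\int_Y|\nabla U|^2\Big),
\]
where $C$ depends only on $d$ and $p$.
\end{theorem}

We first find a function $g$ that satisfies the quasiconvexity inequality, up to
a small additive error, for fields with a limited range of frequencies. Additive
errors cannot be summed over the unboundedly many scales of $U$. We therefore
superpose independent random translates of a field, which leaves its frequencies
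unchanged, and obtain an error proportional to its energy. Such errors can be
summed. The smoothing of a value function and the freezing of a control over
many small steps are adapted from Krylov's work on controlled diffusions
\cite{Krylov}.

\begin{proof}
We use the parameters
\[
J:=\eta^{-7},\qquad\Lambda:=\eta^{-9},\qquad b:=\eta^{-4},\qquad
N:=\Lambda^b,\qquad h:=\eta^{25}/N .
\]
Then $1/h$ is an integer, and $h^J\ge\delta$ because
$\eta^{-7}(25+9\eta^{-4})\log\frac1\eta\le4\eta^{-12}$.

\medskip
\emph{Step 1: an additive error.} For $t\in(0,1]$ and $F\in\R^{p\times d}$ let
\[
\varphi_t(F):=\inf_{V\in C_c^\infty(Y;\R^p)}
\int_Y\big(\varphi(F+\nabla V)+\eta|\nabla V|^2+t|\nabla^2V|\big).
\]
These functions are $1$-Lipschitz and nondecreasing in $t$, and
$0\le\varphi_t\le\varphi$. We claim that all $W\in C_c^\infty(Y;\R^p)$ satisfy
\begin{equation}\label{dpp}
\varphi_{ht}(F)\le\int_Y\big(\varphi_t(F+\nabla W)+\eta|\nabla W|^2\big)
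+Ch\|\nabla^2W\|_2 .
\end{equation}
Divide $Y$ into cubes $Q$ of side $h$, and let $F_Q$ be the mean of $F+\nabla W$
on $Q$. On each $Q$, let $V$ be a rescaled almost minimizer for
$\varphi_t(F_Q)$, so that $\eta\|\nabla V\|_2^2\le2$. Test $\varphi_{ht}(F)$ with
$W+V$. Replacing $F+\nabla W$ by $F_Q$ in $\varphi$ and in $\varphi_t$ costs at
most $Ch\|\nabla^2W\|_2$ by Poincar\'e's inequality. The mixed term
$2\eta\int\nabla W\cdot\nabla V$ obeys the same bound, because $\nabla V$ has
mean zero on each $Q$, and so does $ht\int|\nabla^2W|$. This proves \eqref{dpp}.

Let $g$ be a mollification at scale $\eta$ of
$\frac1J\sum_{j=0}^{J-1}\varphi_{h^j}$. Then $0\le g\le1$ and
\begin{equation}\label{g}
\varphi_\delta-\eta\le g\le\varphi+\eta,\qquad |D^2g|\le C\eta^{-1},\qquad
|D^3g|\le C\eta^{-2}.
\end{equation}
Averaging \eqref{dpp} over $t=h^j$, $0\le j<J$, and mollifying, we obtain
\[
g(F)-\frac1J\le\int_Y\big(g(F+\nabla W)+\eta|\nabla W|^2\big)+Ch\|\nabla^2W\|_2 .
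\]
For arbitrary $W\in C^\infty(\overline Y;\R^p)$, apply this to $\chi W$, where
$\chi$ cuts off a boundary layer of width $1/J$. The cut-off changes the
integral of $g$ by at most $C/J$. Furthermore
\[
h\|\nabla^2(\chi W)\|_2\le ChJ^2\|W\|_{H^2}\le C/J+Ch^2J^5\|W\|_{H^2}^2,
\]
and $h^2J^5=\eta(NJ)^{-2}$. With the notation
\[
e_W:=|\nabla W|^2+J^2|W|^2+(NJ)^{-2}|\nabla^2W|^2
\]
we conclude that
\begin{equation}\label{additive}
\int_Yg(F+\nabla W)-g(F)\ge-C\eta^7-C\eta\int_Ye_W .
\end{equation}

\medskip
\emph{Step 2: an error proportional to the energy.} Fix a probability density
$\nu$ on $\R^d$ with finite first moment, with Fourier transform supported in the
unit ball, and with $\nu(t+y)\le C\nu(t)$ for $|y|\le\sqrt d$. To obtain one,
convolve $(1+|t|)^{-d-2}$ with a nonzero nonnegative Schwartz function whose
Fourier transform is supported in the unit ball, and normalize. Let
$t,t_1,t_2,\ldots$ be independent random vectors with density $\nu$.

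Let $V$ be a real trigonometric polynomial with frequencies in
$J\le|\omega|\le NJ$. Fix $x\in\R^d$ and $F$, and set $e:=\Ex\,e_V(x+t)$. We claim
that
\begin{equation}\label{band}
\Delta:=\int_Y\Big(\Ex\,g\big(F+\nabla V(x+y+t)\big)-g(F)\Big)dy\ge-C\eta e .
\end{equation}
We may assume $e>0$. Let $\ell:=\lceil\eta^6/e\rceil$ and
$W(y):=\sum_{i=1}^\ell V(x+y+t_i)$. The summands and their derivatives have
expectation zero, since $\hat\nu$ vanishes at the frequencies of $V$. Hence
$\Ex\,e_W(y)=\ell\,\Ex\,e_V(x+y+t)\le C\ell e$ for $y\in Y$, and \eqref{additive}
gives
\begin{equation}\label{sum:lower}
\int_Y\big(\Ex\,g(F+\nabla W(y))-g(F)\big)dy\ge-C\eta^7-C\eta\ell e .
\end{equation}
For fixed $y\in Y$, put $X_i:=\nabla V(x+y+t_i)$ and
$\Gamma(F'):=\Ex\,g(F'+X_1)-g(F')$. As $\Ex X_1=0$ and $\Ex|X_1|^2\le Ce$, the bound
on $D^3g$ implies $|D\Gamma|\le C\eta^{-2}e$. By independence,
\begin{align*}
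\Ex\,g(F+\nabla W(y))-g(F)&=\sum_{i=1}^\ell\Ex\,\Gamma(F+X_1+\dots+X_{i-1})\\
&\le\ell\,\Gamma(F)+C\ell\eta^{-2}e\,((\ell-1)e)^{1/2}.
\end{align*}
Since $(\ell-1)e\le\eta^6$, the last term is at most $C\eta\ell e$. Integrating
in $y$ and comparing with \eqref{sum:lower}, we find
$\Delta\ge-C\eta^7/\ell-C\eta e$. This is \eqref{band}, because
$1/\ell\le e\eta^{-6}$.

\medskip
\emph{Step 3: summation over all scales.} We show that
\begin{equation}\label{almost:qc}
\int_Yg(\nabla U)\ge g(0)-C\eta\|\nabla U\|_2^2 .
\end{equation}
By density, let $U$ be a trigonometric polynomial with mean zero. Sort its
frequencies into the shells $\Lambda^i\le|\omega|<\Lambda^{i+1}$. For some residue
class of $i$ modulo $b$, the corresponding part $U''$ of $U$ satisfies
$\|\nabla U''\|_2\le\eta^2\|\nabla U\|_2$. Put $U':=U-U''$. Since
$\int_YDg(0)\cdot\nabla U''=0$,
\begin{equation}\label{gaps}
\Big|\int_Y\big(g(\nabla U)-g(\nabla U')\big)\Big|
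\le C\eta^{-1}\|\nabla U\|_2\|\nabla U''\|_2\le C\eta\|\nabla U\|_2^2 .
\end{equation}
Now $U'=\sum_jU_j$ is a finite orthogonal sum in which $U_j$ has frequencies in
$r_j\le|\omega|<r_{j+1}/\Lambda$, where $r_{j+1}=Nr_j$. Let
$F_j:=\sum_{i<j}\nabla U_i$ and $\rho_j:=J/r_j$. Apply \eqref{band} to
$V=U_j(\rho_j\,\cdot)/\rho_j$ at the point $x/\rho_j$ with $F=F_j(x)$, and
integrate over $x\in Y$. By Parseval's identity,
\[
\int_Y\Ex\int_Y\Big(g\big(F_j(x)+\nabla U_j(x+v)\big)-g(F_j(x))\Big)dx\,dy
\ge-C\eta\|\nabla U_j\|_2^2,
\]
where $v:=\rho_j(y+t)$. By periodicity, we can move the shift $v$ from $U_j$ to
$F_j$. The map $F\mapsto g(F+X)-g(F)$ is $C\eta^{-1}|X|$-Lipschitz, and
$\|F_j(\cdot-v)-F_j\|_2\le|v|\|\nabla F_j\|_2$. So removing the shift gives
\[
\int_Y\big(g(F_{j+1})-g(F_j)\big)\ge-C\eta\|\nabla U_j\|_2^2
-C\eta^{-1}\rho_j\|\nabla F_j\|_2\|\nabla U_j\|_2 .
\]
The gaps between the frequency ranges imply
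\[
\rho_j\|\nabla F_j\|_2\le J\sum_{i<j}\Lambda^{i-j}\|\nabla U_i\|_2 .
\]
Summation over $j$ therefore yields
\[
\int_Yg(\nabla U')-g(0)\ge-C\Big(\eta+\frac J{\eta\Lambda}\Big)\|\nabla U\|_2^2 .
\]
As $J/\Lambda=\eta^2$, this and \eqref{gaps} prove \eqref{almost:qc}.

Finally, \eqref{g} and \eqref{almost:qc} give
$\varphi_\delta(0)\le\int_Y\varphi(\nabla U)+2\eta+C\eta\|\nabla U\|_2^2$, and an
almost minimizer for $\varphi_\delta(0)$ is the desired function $V$.
\end{proof}

\section{A quantitative homogenization theorem}\label{sec:hom}

Let $\Sol_\eps$ be the set of all solutions $(u,\sigma)\in H_0^1\times L^2$ of
\eqref{problem}, and let $\Sol_\hom$ be the corresponding set for $a_\hom$. We
identify $(u,\sigma)$ with the field $(\nabla u,\sigma)$. By Lemma
\ref{lem:rosl}\,a), the following theorem covers the convex-valued ROSL mappings
described in the introduction.

\begin{theorem}\label{thm:main}
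Let $a$ be a periodic law, let $\Omega$ be a bounded Lipschitz domain, and let
$f\in L^2(\Omega;\R^m)$. Set $\gamma:=s/12$ with $s$ from \eqref{q}.
\begin{itemize}
\item[a)] For all $\zeta\in E$ and all integers $k\ge2$,
\[
d_H(a_k(\zeta),a_\hom(\zeta))\le C(1+|\zeta|)(\log k)^{-\gamma}.
\]
\item[b)] The sets $\Sol_\eps$ and $\Sol_\hom$ are nonempty, $\Sol_\hom$ is compact
in $L^2(\Omega;\R^m)\times H^{-1}(\Omega;E)$, and in this space
\[
d_H(\Sol_\eps,\Sol_\hom)\le C|\log\eps|^{-\gamma}\qquad\text{for }0<\eps\le\tfrac12 .
\]
\end{itemize}
\end{theorem}

The constants depend on $a$ only through $\tau$, $\kappa$ and $M$. If $a$ does not
depend on $x$, then $\Sol_\eps$ does not depend on $\eps$, and we obtain a
relaxation theorem.

\begin{corollary}
If the law $a$ does not depend on $x$, then the closure of the solution set of
\eqref{problem} in $L^2\times H^{-1}$ is $\Sol_\hom$.
\end{corollary}

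For the proof of Theorem \ref{thm:main} we fix $\eta$, recall that
$n=\eta^{-10}$ and $\delta=\exp(-4\eta^{-12})$, and set
\[
k_0:=n^n,\qquad k_1:=\lceil k_0/\delta\rceil,\qquad k_2:=\lceil k_1/\delta\rceil .
\]
These numbers are at most $\exp(C\eta^{-12})$. For $z\in E\times E$ we define the
cell energies
\[
W_k(z):=\inf_{U\in H^1_0(kY)}\fint_{kY}\big(\psi(y,z+B\nabla U)+\eta|\nabla U|^2\big)dy .
\]
They are $1$-Lipschitz with values in $[0,1]$, and $W_{jk}\le W_k$ for $j\in\N$.

\begin{lemma}\label{lem:qc}
Let $k,k'\in\N$ with $k\ge k'/\delta$. Then all $z\in E\times E$ and all
$Y$-periodic $U\in H^1_{\rm loc}$ satisfy
\[
W_k(z)\le C\int_YW_{k'}(z+B\nabla U)+C\eta\Big(1+\int_Y|\nabla U|^2\Big).
\]
\end{lemma}

\begin{proof}
Theorem \ref{thm:scales}, applied to $\varphi(F)=W_{k'}(z+BF)/\|B\|$, provides
$V\in C_c^\infty(Y)$ such that
\[
I:=\int_Y\big(W_{k'}(z+B\nabla V)+\eta|\nabla V|^2+\delta|\nabla^2V|\big)
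\]
is bounded by the right-hand side of the assertion. Consider $kV(\cdot/k)$ on
$kY$. On every cube $Q=k'(Y+j)$ contained in $kY$, let $F_Q$ be its mean gradient,
and add an almost minimizer for $W_{k'}(z+BF_Q)$. The cubes cover $kY$ up to a
fraction $dk'/k$. Testing $W_k(z)$ with the resulting function and using
Poincar\'e's inequality in $L^1(Q)$, we find
\[
W_k(z)\le2I+C\frac{k'}k\Big(1+\int_Y|\nabla^2V|\Big)\le CI+C\delta .
\]
Since $\delta\le\eta$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cell}
If $\bar z\in K_\hom$ and $k\ge k_1$, then $W_k(\bar z)\le C\eta(1+|\bar z|^2)$.
\end{lemma}

\begin{proof}
By continuity, we may assume that $\bar z$ is the mean of a periodic solution
$z$. By repetition, we may assume that the period is a multiple of $k_0$. We have
$\|z\|_2\le C(1+|\bar z|)$ by \eqref{energy}. Lemma \ref{lem:coarse} with $r_0=1$
gives a good number $r$ dividing $k_0$ and a function $U$. The field
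$z':=z-B\nabla U$ is compatible, has mean $\bar z$, and satisfies
$\|z'\|_2\le C(1+|\bar z|)$. Since $\psi(y,z(y))=0$,
\begin{align*}
\fint W_{k_0}(z')&\le\fint W_r(z_r)+\|z'-z_r\|_1\\
&\le\fint\big(\psi(y,z_r+B\nabla U)+\eta|\nabla U|^2\big)+\|z'-z_r\|_1\\
&\le2\|z'-z_r\|_1+\eta\|\nabla U\|_2^2\le C\eta(1+|\bar z|^2).
\end{align*}
Rescale $z'$ to period one, represent it as in \eqref{potential}, and apply
Lemma \ref{lem:qc} with $k'=k_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Statement a).} For $R\ge1$, the mapping $a(y,R\xi)/R$ is a law with the same
constants, so we may assume $|\zeta|\le1$. Let $\bar z=(\zeta,\bar\sigma)\in K_\hom$
and $k\ge k_1$. Lemma \ref{lem:cell} provides a compatible field $z$ on $kY$ with
mean $\bar z$, $\|z\|_2\le C$ and $\|\psi(\cdot,z)\|_1\le C\eta$. By Theorem
\ref{thm:solv}, $\dist(\bar\sigma,a_k(\zeta))\le C\eta^s$. For large $k$ we can
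choose $\eta\le C(\log k)^{-1/12}$ with $k_1\le k$. For the remaining $k$, the
estimate follows from \eqref{energy}. As $a_k(\zeta)\subset a_\hom(\zeta)$, this
proves a).

\medskip
\emph{Statement b), averages of solutions.} Both sets are nonempty by Theorem
\ref{thm:solv} and Proposition \ref{prop:law}, and they are uniformly bounded in
$H^1_0\times L^2$ by \eqref{energy}. Let $z\in\Sol_\eps\cup\Sol_\hom$, and suppose
that
\begin{equation}\label{r}
r=k\eps\le\eta\ \text{ is good for }z,\text{ where }k\in\N,\ k\ge k_2 .
\end{equation}
Take $U$ from Lemma \ref{lem:coarse}. Then $z':=z-B\nabla U$ is compatible, and
\begin{equation}\label{zprime}
\|\nabla U\|_2\le C,\qquad\int_{\Omega_r}|z'-z_r|\le C\eta .
\end{equation}
We claim that
\begin{equation}\label{small}
\int_{\Omega_r}W_k(z_r)\le C\eta .
\end{equation}
If $z\in\Sol_\eps$, we test $W_k$ on each cube with the rescaled function $U$ and
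use $\psi(x/\eps,z_r+B\nabla U)\le|z'-z_r|$. If $z\in\Sol_\hom$, Lemma
\ref{lem:cell} gives
\[
W_{k_1}(z_r+B\nabla U)\le C\eta(1+|z|^2)+|z'-z_r|\quad\text{a.e. in }\Omega_r,
\]
and we apply Lemma \ref{lem:qc} with $k'=k_1$ on each cube. In both cases
\eqref{small} follows from \eqref{zprime}.

\medskip
\emph{Statement b), construction of nearby solutions.} Rescale almost minimizers
for $W_k(z_r)$ to the cubes of $\Omega_r$, and extend by zero. By \eqref{small},
this gives a function $V$ with
\[
\int_{\Omega_r}\big(\psi(x/\eps,z_r+B\nabla V)+\eta|\nabla V|^2\big)\le C\eta .
\]
Hence $\|\nabla V\|_2\le C$, and \eqref{holder} implies
\begin{equation}\label{defect:eps}
\|1_{\Omega_r}\dist(z_r+B\nabla V,K(\cdot/\eps))\|_q\le C\eta^s .
\end{equation}
On each cube, $z_r+B\nabla V$ is a rescaled compatible field on $kY$ with mean
$z_r$. Theorem \ref{thm:solv} provides a periodic solution near it, whose mean
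lies in $K_\hom$. Summing the $q$-th powers of the errors, we obtain
\begin{equation}\label{defect:hom}
\|1_{\Omega_r}\dist(z_r,K_\hom)\|_q\le C\eta^s .
\end{equation}
By \eqref{zprime} and interpolation, $\|1_{\Omega_r}(z'-z_r)\|_q\le C\eta^{2s}$.
Moreover $|\Omega\setminus\Omega_r|\le Cr$, so the $L^q$ norm of $1+|z|$ on
$\Omega\setminus\Omega_r$ is at most $C\eta^s$. Together with \eqref{defect:eps}
and \eqref{defect:hom}, this shows
\[
\|\dist(z'+B\nabla V,K(\cdot/\eps))\|_q+\|\dist(z',K_\hom)\|_q\le C\eta^s .
\]
By Theorem \ref{thm:solv}, there are elements of $\Sol_\eps$ and $\Sol_\hom$ within
$C\eta^s$ in $L^q$ of $z'+B\nabla V$ and $z'$, respectively. Our choice of $q$
ensures $W_0^{1,q}\subset L^2$ and $L^q\subset H^{-1}$, so the same bound holds
in $L^2\times H^{-1}$. In that space, both $z'$ and $z'+B\nabla V$ differ from $z$
by at most $C(\|U\|_2+\|V\|_2)\le Cr$. Thus $z$ is within $C\eta^s$ of both
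solution sets.

If $\eps k_0k_2\le\eta$, then Lemma \ref{lem:coarse}\,a) with $r_0=\eps k_2$ shows
that \eqref{r} can be satisfied for every $z$. For small $\eps$, this inequality
holds with some $\eta\le C|\log\eps|^{-1/12}$, which proves the estimate. For the
remaining $\eps\le\frac12$ it follows from boundedness.

\medskip
\emph{Statement b), compactness.} By Rellich's theorem, it suffices to show that
the weak $L^2$ limit $z$ of a sequence $(z^i)\subset\Sol_\hom$ belongs to
$\Sol_\hom$. Clearly $z$ is compatible. For fixed $\eta$, every sufficiently small
$r$ satisfies $\|z_{r/n}-z_r\|_2<\eta^5$. The averaging operators have finite
rank, so $r$ is good for $z^i$ when $i$ is large. Then \eqref{r} holds with
$\eps:=r/k_2$, and \eqref{defect:hom} applies to $z^i$. Letting $i\to\infty$,
$r\to0$ and $\eta\to0$ in this order, we find $z\in K_\hom$ a.e.
\end{proof}

\section{Numerical approximation of $G$-closures}\label{sec:G}

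Let $\mathcal U$ be a nonempty compact set of linear maps $A:E\to E$ with
$A\xi\cdot\xi\ge\alpha|\xi|^2$ and $|A\xi|\le L|\xi|$, where $\alpha>0$. A
composite is a measurable periodic function $A:\R^d\to\mathcal U$. Its effective
tensor is defined by $A^*\bar\xi=\overline{A\xi}$ for all compatible fields
$(\xi,A\xi)$ on $Y$. The closure $G(\mathcal U)$ of the set of effective tensors
is the $G$-closure of $\mathcal U$, see \cite{Raitums}. It is known explicitly
only in special cases \cite{Milton}.

Let $G_k(\mathcal U)\subset G(\mathcal U)$ consist of the effective tensors of
composites that are constant on each of the $k^d$ voxels of side $1/k$ in $Y$.
If $\mathcal U$ is finite, so is $G_k(\mathcal U)$. The next theorem turns this
inner approximation into a two-sided enclosure.

\begin{theorem}\label{thm:G}
There are $C,\gamma>0$, depending only on $d$, $m$, $\alpha$ and $L$, such that
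\[
d_H(G_k(\mathcal U),G(\mathcal U))\le C(\log k)^{-\gamma}\qquad\text{for all }k\ge2 .
\]
\end{theorem}

\begin{proof}
We apply the preceding results to $md$ copies of the system, with each tensor
acting on all copies in the same way. Let $K_A$ be the graph of this action, and
let $\psi(z):=\min\{1,\min_{A\in\mathcal U}\dist(z,K_A)\}$.

Given a composite $A$, collect in one field $z$ the solutions whose mean gradients
are the standard basis vectors $e_i$ of $E$. Then $\bar z=(e_i,A^*e_i)_i$,
$\|z\|_2\le C$ and $\psi(z)=0$. By \eqref{potential} and Theorem
\ref{thm:scales} with $\varphi(F)=\psi(\bar z+BF)/\|B\|$, there is a smooth
compatible field $\tilde z$ on $Y$ with mean $\bar z$ such that
\[
\|\tilde z\|_2\le C,\qquad\int_Y\big(\psi(\tilde z)+\delta|\nabla\tilde z|\big)\le C\eta .
\]
For $k\ge1/\delta$, Poincar\'e's inequality gives
$\|\tilde z-\tilde z_{1/k}\|_1\le C\eta$. On each voxel choose
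$\tilde A\in\mathcal U$ minimizing $\dist(\tilde z_{1/k},K_{\tilde A})$. Then
\[
\int_Y\min\{1,\dist(\tilde z(y),K_{\tilde A(y)})\}\,dy\le C\eta .
\]
The composite $\tilde A$ is a law by Lemma \ref{lem:rosl}. Theorem \ref{thm:solv}
yields a solution for this law with mean gradients $e_i$ within $C\eta^s$ of
$\tilde z$ in $L^q$. Comparing the mean fluxes gives
$|\tilde A^*-A^*|\le C\eta^s$. We conclude as in Theorem \ref{thm:main}\,a).
\end{proof}

\begin{remark}{\rm
The theorem also covers linear elasticity, where $m=d$ and $A\xi\cdot\xi$ is only
bounded below by $\alpha|\frac12(\xi+\xi^T)|^2$. The map
$N\xi:=(\tr\xi)I-\xi^T$ satisfies $\dv N\nabla u=0$. Adding $\frac\alpha2N$ to all
tensors makes them coercive on $E$ with constant $\frac\alpha2$, and it adds
$\frac\alpha2N$ to every effective tensor.}
\end{remark}

\section{Example}\label{sec:example}

We now show that the rates in Theorem \ref{thm:main} are optimal up to the
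exponent. As in the numerical examples of \cite{RW}, the mapping is the sum of a
function and a fixed convex set.

\begin{theorem}\label{thm:lower}
Let $d=2$, $m=6$, $\Omega=Y$ and $f=0$. There is a periodic law
$a(y,\xi)=a_0(y,\xi)+\mathcal K$, with $a_0(y,\cdot)$ uniformly Lipschitz and
strongly monotone and $\mathcal K$ convex and compact, such that for some $c>0$
and all integers $n\ge1$,
\[
d_H(\Sol_{2^{-n}},\Sol_\hom)\ge cn^{-40}\qquad\text{and}\qquad
d_H(a_{2^n}(0),a_\hom(0))\ge cn^{-40}.
\]
\end{theorem}

In this section, $n$ is unrelated to $\eta$, and all constants are absolute.

\subsection{A martingale inequality}

We call a martingale $(\alpha_j,\beta_j)_{j=0}^N$ in $\R^2$ on a finite
probability space \emph{separate} if it starts at the origin and only one
coordinate changes in each step. Define
\begin{align*}
\Phi(\alpha,\beta)&:=\int_0^1\big((t-\alpha)_+(t-\beta)_+-(t-\alpha)(t-\beta)\big)dt,\\
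\Theta(\alpha,\beta)&:=\min\{1,\max\{\alpha,\beta,0\}\}.
\end{align*}
Both functions vanish at the origin, and $|\nabla\Phi|\le C(1+|\alpha|+|\beta|)$.
The following lemma is modelled on the $N^{-2}$ convergence of $N$-round
protocols for the AND function in information complexity \cite{BGPW}.

\begin{lemma}\label{lem:mart}
\begin{itemize}
\item[a)] Every separate martingale with $N$ steps satisfies
\[
\Ex\,\Phi(\alpha_N,\beta_N)\ge\frac{(\Ex\,\Theta(\alpha_N,\beta_N))^3}{6N^2}.
\]
\item[b)] There are separate martingales with values in $[-1,1]^2$ whose final
values satisfy $\Ex\,\Theta\ge\frac14$ and make $\Ex\,\Phi\ge0$ arbitrarily small.
\end{itemize}
\end{lemma}

\begin{proof}
a) The function $\Phi$ is symmetric, and
$\partial_\alpha^2\Phi=(\alpha-\beta)_+1_{(0,1)}(\alpha)$. Thus the first-order
Taylor remainder of $\Phi$ in each step is nonnegative. If the step raises $\Theta$
from $\theta$ to $\theta'$, the remainder is at least
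\[
\int_\theta^{\theta'}(\theta'-t)(t-\theta)\,dt=\tfrac16(\theta'-\theta)^3 .
\]
By H\"older's inequality, the $N$ remainders add up to at least
$\Theta(\alpha_N,\beta_N)^3/(6N^2)$. The linear terms have expectation zero, and
Jensen's inequality gives the claim.

b) Let $h=1/j$ with $j\in\N$. From $(t,t)$, move the first coordinate to $t+h$ or
to $-1$. From $(t+h,t)$, move the second coordinate to $t+h$ or to $-1$. Stop at
$(1,1)$ or when a coordinate equals $-1$. Each upward move has probability
$(1+t)/(1+t+h)$, so $(1,1)$ is reached with probability $\frac14$. Only the upward
moves of the first coordinate have a nonzero remainder, namely $h^3/6$. Hence
$\Ex\,\Phi\le h^2/6$.
\end{proof}

\subsection{A system with logarithmic convergence}

Write $\xi=(F,G)$ with $F\in\R^{4\times2}$ and $G\in\R^{2\times2}\cong\R^4$, and
correspondingly $u=(v,v')$. Let $Y_0:=(0,\frac12)^2$, write
$F_d:=(F_{11},F_{22})$, and let $\pi$ be the projection of $\R^2$ onto $[-1,1]^2$.
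For $y\in Y$ define
\begin{align*}
P(y,F):={}&|F_{12}|+|F_{21}|+|F_d-\pi F_d|
+1_{\{y_1>1/2\}}|F_{11}|+1_{\{y_2>1/2\}}|F_{22}|\\
&+1_{Y_0}\big(|F_{31}|+|F_{32}-F_{11}|+|F_{42}|+|F_{41}-F_{22}|\big),\\
\Psi(y,F):={}&\big(P(y,F),\ 1_{Y_0}\Phi(\pi F_d),\ 1_{Y_0}\Theta(F_d),\ 0\big),
\end{align*}
and extend periodically. Choose $c_0>0$ such that $c_0\Psi$ is
$\frac12$-Lipschitz in $F$, and set
\[
a(y,\xi):=\xi+\{(\chi,\,c_0\Psi(y,F)):\ \chi\in\R^{4\times2},\ |\chi|\le3\}.
\]
This is a law with $\tau=1$ and $\kappa=\frac12$ of the form stated in Theorem
\ref{thm:lower}. The control $\chi$ generates $v$, and the mean flux of $v'$
records the mean of $\Psi$. Smallness of $P$ forces $(\nabla v)_d$ to be nearly
constant on each copy of $Y_0$, so that only scales above the period are useful.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{A homogenized solution.} Let $v$ be $kY$-periodic with $|\nabla v|\le3$.
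Take $\chi=-\nabla v$ and $\nabla v'=-c_0\Pi\Psi(\cdot,\nabla v)$. This gives a
solution on $kY$, so
\begin{equation}\label{member}
\big(0,\,c_0\overline{\Psi(\cdot,\nabla v)}\big)\in a_k(0).
\end{equation}
The final distribution of a martingale from Lemma \ref{lem:mart}\,b), regarded as
a measure on diagonal $2\times2$ matrices, is a laminate of finite order with
barycenter zero. By the standard lamination construction \cite[Lemma 3.2]{MS} and
smoothing, it is a weak limit of the distributions of $\nabla g$ for functions
$g\in C_c^\infty(Y;\R^2)$ with $|\nabla g|\le2$. Let $\lambda$ be $1$-periodic
with $\lambda'=\frac12$ on $(0,\frac12)$ and $\lambda'=-\frac12$ on $(\frac12,1)$.
With $g$ and its derivatives evaluated at $y/k$, put
\begin{align*}
v_1&:=\tfrac k2g_1+\partial_1g_1\,\lambda(y_1),&v_3&:=2\partial_1g_1\,\lambda(y_2),\\
v_2&:=\tfrac k2g_2+\partial_2g_2\,\lambda(y_2),&v_4&:=2\partial_2g_2\,\lambda(y_1).
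\end{align*}
For large $k$ we have $|\nabla v|\le3$. Up to errors that vanish as $k\to\infty$,
we have $(\nabla v)_d=(\nabla g)_d$ on $Y_0+\Z^d$ and
\[
P(y,\nabla v)\le|\partial_2g_1|+|\partial_1g_2|+|(\nabla g)_d-\pi(\nabla g)_d| .
\]
Passing to the limit in \eqref{member}, we find $\Psi_*=(0,0,\theta_*,0)$ with
$\theta_*\ge\frac1{16}$ such that $\sigma_*:=(0,c_0\Psi_*)\in a_\hom(0)$. In
particular, $(0,\sigma_*)\in\Sol_\hom$.

\medskip
\emph{Consequences of a good approximation.} Let $\eps=2^{-n}$, and let
$(u,\sigma)\in\Sol_\eps$ be within $\Delta\in(0,1]$ of $(0,\sigma_*)$ in
$L^2\times H^{-1}$. We evaluate $\Psi$ and $P$ at $(x/\eps,\nabla v)$. The
function $\Psi-\Psi_*$ is bounded in $L^2$, and its $H^{-1}$ norm is at most
$C\Delta$. Testing with a cut-off of width $\Delta/4$ gives
\begin{equation}\label{means}
|\bar\Psi-\Psi_*|\le C\Delta^{1/2}.
\end{equation}
Since $\nabla v=-\Pi\chi$, we have $\|\nabla v\|_3\le C$. Hence
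\[
\|P\|_2\le\|P\|_1^{1/4}\|P\|_3^{3/4}\le C\rho,\qquad\rho:=\Delta^{1/8}.
\]

\medskip
\emph{Reduction to a martingale.} We use Haar expansions, following an idea of
M\"uller \cite{Muller99}. Let $h$ be the Haar function on $(0,1)$, let $H$ be its
primitive vanishing at $0$ and $1$, and let $b\in\{1,h\}$. Choose
$b_\rho\in H_0^1(0,1)$ with $\|b-b_\rho\|_2\le C\rho^{1/2}$ and
$\|b_\rho'\|_2\le C\rho^{-1/2}$. Every $w\in H^1(Y)$ satisfies
\[
\int_Y\partial_1w\,b_\rho(y_1)h(y_2)=\int_Y\partial_2w\,b_\rho'(y_1)H(y_2),
\]
and therefore
\[
\Big|\int_Y\partial_1w\,b(y_1)h(y_2)\Big|^2
\le C\rho\|\partial_1w\|_2^2+C\rho^{-1}\|\partial_2w\|_2^2 .
\]
Apply this to $v_1$ on all dyadic squares of one generation, and recall that
$|\partial_2v_1|\le P$. We see that in each generation, the part of the Haar
expansion of $\partial_1v_1$ of types $1\otimes h$ and $h\otimes h$ has squared
$L^2$ norm at most $C\rho$. The same holds for $\partial_2v_2$ and the types
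$h\otimes1$ and $h\otimes h$.

Let $X$ be twice the field of averages of $(\nabla v)_d$ over the cells of side
$\eps$. It has mean zero, and its Haar expansion has $n$ generations. Deleting the
terms just estimated gives a field $\tilde X$ with
$\|X-\tilde X\|_2\le C(n\rho)^{1/2}$. This field is the final value of a separate
martingale with $2n$ steps. Indeed, in each dyadic square the choice of the left
or right half changes only the first component, and the subsequent choice of the
lower or upper half changes only the second.

Next we show that
\begin{equation}\label{pixel}
\|1_{Y_0}(\cdot/\eps)\,((\nabla v)_d-X)\|_2\le C\rho^{1/2}.
\end{equation}
We have
\[
\partial_2(\partial_1v_1)=\partial_1(\partial_2v_1),\qquad
\partial_1(\partial_1v_1)=\partial_1(\partial_1v_1-\partial_2v_3)+\partial_2(\partial_1v_3),
\]
and the functions differentiated on the right-hand sides are bounded by $P$ on the
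lower left quarter of each cell. Ne\v cas' inequality
$\|w-\fint_{Y_0}w\|_{L^2(Y_0)}\le C\|\nabla w\|_{H^{-1}(Y_0)}$ thus allows us to
replace $\partial_1v_1$ by its means on these quarters, with total $L^2$ error
$C\rho$. Its means on the right quarters have $L^2$ norm at most $C\rho$ by the
definition of $P$. The estimate for the type $1\otimes h$ on the cells then shows
that its means on the two left quarters differ by at most $C\rho^{1/2}$ in $L^2$.
This proves \eqref{pixel} for the first component. The second is treated in the
same way, using $v_4$.

\medskip
\emph{Conclusion.} Put $\omega:=(n\rho)^{1/2}$. The field $\tilde X$ is constant on
each cell and bounded in $L^2$, and $|(\nabla v)_d-\pi(\nabla v)_d|\le P$. Hence
\eqref{means} and \eqref{pixel} imply
\[
\int_Y\Phi(\tilde X)\le C\omega,\qquad\int_Y\Theta(\tilde X)\ge\tfrac14-C\omega .
\]
By Lemma \ref{lem:mart}\,a), $C\omega\ge(\frac14-C\omega)_+^3/(24n^2)$. Therefore
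$\omega\ge cn^{-2}$, so $\rho\ge cn^{-5}$ and $\Delta\ge cn^{-40}$.

For the second estimate, consider a solution on $2^nY$ with mean gradient zero
whose mean flux is within $\Delta$ of $\sigma_*$, and rescale it to $Y$. It
satisfies \eqref{means} and $\nabla v=-\Pi\chi$, and $\nabla v$ has mean zero. The
rest of the argument used only these properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF}
J.-P. Aubin and H.~Frankowska.
\newblock {\em Set-Valued Analysis}.
\newblock Birkh\"auser, Boston, 1990.

\bibitem{BER}
W.-J. Beyn, E.~Emmrich, and J.~Rieger.
\newblock Semilinear parabolic differential inclusions with one-sided Lipschitz
nonlinearities.
\newblock arXiv:1710.10591.

\bibitem{BR}
W.-J. Beyn and J.~Rieger.
\newblock Galerkin finite element methods for semilinear elliptic differential
inclusions.
\newblock {\em Discrete Contin. Dyn. Syst. Ser. B}, 18:295--312, 2013.

\bibitem{BFL}
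A.~Braides, I.~Fonseca, and G.~Leoni.
\newblock $\mathcal A$-quasiconvexity: relaxation and homogenization.
\newblock {\em ESAIM Control Optim. Calc. Var.}, 5:539--577, 2000.

\bibitem{BGPW}
M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein.
\newblock From information to exact communication.
\newblock In {\em Proc. 45th ACM Symposium on Theory of Computing}, 151--160, 2013.

\bibitem{CDD}
V.~Chiad\`o Piat, G.~Dal Maso, and A.~Defranceschi.
\newblock $G$-convergence of monotone operators.
\newblock {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:123--160, 1990.

\bibitem{CMO}
S.~Conti, S.~M\"uller, and M.~Ortiz.
\newblock Data-driven problems in elasticity.
\newblock {\em Arch. Ration. Mech. Anal.}, 229:79--123, 2018.

\bibitem{Donchev}
T.~Donchev.
\newblock Surjectivity and fixed points of relaxed dissipative multifunctions.
Differential inclusions approach.
\newblock {\em J. Math. Anal. Appl.}, 299:525--533, 2004.

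\bibitem{FM}
I.~Fonseca and S.~M\"uller.
\newblock $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures.
\newblock {\em SIAM J. Math. Anal.}, 30:1355--1390, 1999.

\bibitem{Groger}
K.~Gr\"oger.
\newblock A $W^{1,p}$-estimate for solutions to mixed boundary value problems for
second order elliptic differential equations.
\newblock {\em Math. Ann.}, 283:679--687, 1989.

\bibitem{JK}
D.~Jerison and C.E. Kenig.
\newblock The inhomogeneous Dirichlet problem in Lipschitz domains.
\newblock {\em J. Funct. Anal.}, 130:161--219, 1995.

\bibitem{Krylov}
N.V. Krylov.
\newblock Approximating value functions for controlled degenerate diffusion
processes by using piece-wise constant policies.
\newblock {\em Electron. J. Probab.}, 4(2):1--19, 1999.

\bibitem{Milton}
G.W. Milton.
\newblock {\em The Theory of Composites}.
\newblock Cambridge University Press, 2002.

\bibitem{Muller87}
S.~M\"uller.
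\newblock Homogenization of nonconvex integral functionals and cellular elastic
materials.
\newblock {\em Arch. Rational Mech. Anal.}, 99:189--212, 1987.

\bibitem{Muller99}
S.~M\"uller.
\newblock Rank-one convexity implies quasiconvexity on diagonal matrices.
\newblock {\em Internat. Math. Res. Notices}, 1999(20):1087--1095, 1999.

\bibitem{MS}
S.~M\"uller and V.~\v Sver\'ak.
\newblock Convex integration for Lipschitz mappings and counterexamples to
regularity.
\newblock {\em Ann. of Math.}, 157:715--742, 2003.

\bibitem{Nadler}
S.B. Nadler.
\newblock Multi-valued contraction mappings.
\newblock {\em Pacific J. Math.}, 30:475--488, 1969.

\bibitem{NS}
S.~Neukamm and M.~Sch\"affner.
\newblock Quantitative homogenization in nonlinear elasticity for small loads.
\newblock {\em Arch. Ration. Mech. Anal.}, 230:343--396, 2018.

\bibitem{Pastukhova}
S.E. Pastukhova.
\newblock Operator estimates in nonlinear problems of reiterated homogenization.
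\newblock {\em Proc. Steklov Inst. Math.}, 261:214--228, 2008.

\bibitem{Raitums}
U.~Raitums.
\newblock On the local representation of $G$-closure.
\newblock {\em Arch. Ration. Mech. Anal.}, 158:213--234, 2001.

\bibitem{RW}
J.~Rieger and T.~Weth.
\newblock On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert
spaces.
\newblock arXiv:1501.00380.

\bibitem{RT}
A.~R\"uland and A.~Tribuzio.
\newblock On the energy scaling behaviour of a singularly perturbed Tartar square.
\newblock {\em Arch. Ration. Mech. Anal.}, 243:401--431, 2022.

\end{thebibliography}

\end{document}
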